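# Trading Training Samples for Observations in Attribute-Based Object Recognition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study object recognition from attribute scores whose distributions are unknown and change with the viewing condition. Luan, Yang, Fermüller and Baras proposed to cope with scarce training data by learning high predictive value thresholds and observing the target repeatedly. We ask how far this exchange can be pushed. Suppose that each of $B$ equally likely conditions has an unknown threshold with detection rate $A$ and false-positive rate at most $\gamma A$, for a fixed $\gamma<1$. We give an explicit set of training sizes $n$ and observation counts $K$ that permit recognition. In the worst case, no method improves on it by more than a constant factor, provided that $A$ is small and either $K\le n$ or $\ln B\le c/\sqrt A$. This holds even when thresholds with predictive value 1 exist. For a fixed number of attributes and a fixed error probability, small $A$ and $B\le A^{-6}$, the least possible $n+K$ has order $B^{5/6}/A$. In contrast, learning high predictive value classifiers for most conditions can require order $B/A$ training samples.

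## 1 Introduction

A robot has to recognize objects across distances, viewing angles and levels of illumination. Each factor changes the scores of its attribute classifiers. Combining several factors produces many viewing conditions, and few training samples fall into any one of them.

Luan et al. [1] learn two thresholds for each attribute and condition, one with a high positive predictive value (PPV) and one with a high negative predictive value (NPV). They prove that fusing repeated observations is asymptotically correct if the predictive values are high enough, the detection rates exceed some $A>0$, and no object's positive attributes contain those of another. Their motivation is that additional observations can compensate for missing training data. Their theorem takes the classifiers as given, so it does not say how much compensation is possible.

We keep the assumption that good thresholds exist, and count the training samples as well as the observations. Locating a threshold with detection rate $A$ takes about $1/A$ samples in its condition. Recognition can be cheaper, because weak evidence can be added up over conditions without locating any threshold.

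To see what this evidence is, pool equally many training and test scores from one condition, and look at the two highest. If the two batches have different distributions, these two scores tend to come from the same batch. Suppose that the distributions differ as assumed, and that on average $a\ll1$ positive samples exceed the unknown threshold. Then the tendency has size at least of order $a^3$. It becomes visible over $B$ conditions when $Ba^6$ is large, which explains the exponent $5/6$. The harder task is to show that nothing does better, for unequal sample sizes as well as equal ones.

The paper makes three contributions. 1) We show that learning high predictive value classifiers for most of $B$ equally likely conditions can require order $B/A$ training samples. 2) We give a recognizer that works with much less training data, down to an amount independent of $B$. 3) We prove that its trade-off between training and observation is optimal up to constant factors, including the dependence on the number of attributes and the error probability. This lower bound assumes that $A$ is small and, when observations outnumber training samples, that $\ln B\le c/\sqrt A$ for a small constant $c$.

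## 2 Related Work

Combining attribute probabilities to recognize an object goes back at least to Lampert et al. [2]. Luan et al. [1] add viewing conditions, repeated observations and an uncertain output. Their guarantee has no finite-sample rate or converse.

Classifying a batch of observations from training samples was studied by Gutman [3]. Gerber and Polyanskiy [4] find the trade-off between the two sample sizes for smooth and for discrete distributions. Gerber et al. [5] treat small error probabilities, and Kumar et al. [6] allow unequal training sets. Canonne et al. [7] test conditional independence over many strata. These rates depend on smoothness or on a finite alphabet, and our scores have neither.

The closest work is by Diakonikolas, Kane and Nikishkin [8]. They test whether two distributions on the line are equal, when a difference must be visible on a bounded number of intervals. Placing our conditions side by side and applying their test recognizes one attribute, with constant error, from
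$$n=K=O\big(B^{4/5}A^{-6/5}+B^{1/2}A^{-2}\big)$$
samples. This is optimal for their problem, but Section 4 shows that it is not optimal for ours.

We use three ideas from [8]. The first is to count equal neighboring labels, as in the runs test [9], and to express the mean as the integral of a square. The second is a Ramsey reduction to ranks. The third is a perturbation that two samples cannot detect. Relatedly, Bleakley and Ramdas [10] show that an order rule beats chance with one training sample per class, without a uniform margin.

Logarithmic savings from polynomial estimators, with converses by moment matching, are known from estimating unseen species [11–13]. We adapt that approach to ranks. Our lower bound needs perturbations that match many moments while their total size and mean distance from the end of the score range stay bounded uniformly in the number of moments.

## 3 Assumptions and Formulation

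This section has four parts. Section 3.1 defines the recognizer. Section 3.2 bounds the training needed for high predictive values. Section 3.3 proves that the recognizer is correct, and Section 3.4 proves the matching lower bound.

A database consists of objects with distinct attribute vectors in $\{0,1\}^M$. In condition $b\in\{1,\dots,B\}$, the score of attribute $i$ has distribution $P_{ib}$ if the attribute is absent and $Q_{ib}$ if it is present. These distributions are unknown and have densities. We call their collection a *model*, drop the indices when possible, and write $\bar P(s)=P((s,\infty))$.

Fix $0<\gamma<1$. A model is *admissible* if every attribute and condition has a threshold $s^*$ with
$$\bar Q(s^*)\ge A,\qquad \bar P(s^*)\le\gamma A .$$
By raising $s^*$ we may assume $\bar Q(s^*)=A$. As noted in [1], the false-positive rate is at most $(1-\mathrm{PPV})/(1-w)$, where $w$ is the prior probability of the attribute. Admissibility therefore follows from detection rate $A$ and a high enough PPV.

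A model is *perfect* if, for every attribute and condition, some upper half-line has $Q$-mass at least $A$ and $P$-mass zero, and some lower half-line has $P$-mass at least $A$ and $Q$-mass zero. Such a model is admissible and has thresholds with $\mathrm{PPV}=\mathrm{NPV}=1$.

For each attribute, the recognizer receives $n$ positive and $n$ negative training scores. It also receives $K$ images of the target, each giving $M$ scores. Every training score and every image has an independent, uniformly random, observed condition. Scores are independent given the conditions and the target. The recognizer knows the database, $A$, $B$ and $\gamma$.

Let $0<\delta\le1/10$ be the permitted error probability, and put $L=\ln(M/\delta)$. Define $\mathcal R$ as the set of pairs $(n,K)$ that satisfy
$$A\min(n,K)\ge L \tag{1}$$
and at least one of
$$A^6n^2K\,(n+K+B)^3\ge B^5L, \tag{2}$$
$$AK\ln(1+An/L)\ge B. \tag{3}$$

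The letters $c,C$ denote positive constants that may change between occurrences. They may depend on $\gamma$, except in Sections 3.2 and 3.4, where they are absolute. We write $(N)_s=N(N-1)\cdots(N-s+1)$.

### 3.1 Inference

We decide each attribute separately and return the object with the resulting vector, if there is one. Fix an attribute. Label negative training scores $X$, positive training scores $Y$, and test scores $Z$. Use independent Poisson numbers of them, with means $n/2$, $n/2$ and $K/2$, and give up if too few are available.

A *cell* is a batch from one condition in which the three labels have independent Poisson counts with means $\lambda,\lambda,\mu$. Initially there are $B$ independent cells, with $\lambda=n/(2B)$ and $\mu=K/(2B)$. Randomly splitting cells or discarding scores changes the means and preserves independence. Put
$$a=A\lambda,\qquad k=A\mu .$$

List the labels in a cell as $w_1,\dots,w_N$, starting with the highest score. For real weights $\phi,\psi$ on the labels, let
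$$T[\phi,\psi]=\tfrac12\big(\phi(w_1)\psi(w_2)+\psi(w_1)\phi(w_2)\big)$$
if $N\ge3$, and let $T[\phi,\psi]=0$ otherwise. We use one of three statistics.

- For $k\le a$, let $T_1=T[\phi,\psi]$, where $\phi=(-1,1,0)$ and $\psi=(-\frac{\mu}{2\lambda},-\frac{\mu}{2\lambda},1)$ on $(X,Y,Z)$.
- For $k>a$, delete the $X$ scores and let $T_2=T[\phi,\phi]$, where $\phi=(1,-\rho)$ on $(Y,Z)$ and $\rho=\lambda/\mu$.
- Let $R$ count the $Z$ scores above the highest $Y$ score, and let $T_3=h(R)$. If there is no $Y$ score, set $R=\infty$ and $T_3=0$.

We divide the cells into $\lceil16L\rceil$ groups, compare each group's average with a fixed value, and take a majority vote.

It remains to define $h$, for $k\le1$. Choose $G(y)=\sum_{i=1}^d\alpha_ie^{-iy}$, depending only on $\gamma$, such that
$$\min_{[0,\gamma]}G>1,\qquad \int_0^\infty G^2<\frac{1+\gamma}2 .$$
To obtain it, take a continuous compactly supported $G_0$ with these properties, and approximate $e^yG_0(y)$ uniformly by a polynomial in $e^{-y}$. Put $\alpha=\sum_i|\alpha_i|$.

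Let $\mathcal L_j(x)=\sum_i\binom ji(-x)^i/i!$ be the Laguerre polynomials. The functions $e^{-x/2}\mathcal L_j(x)$ are orthonormal on $[0,\infty)$ and bounded by 1 in absolute value, and $\sum_jz^j\mathcal L_j(x)=(1-z)^{-1}e^{-xz/(1-z)}$ for $|z|<1$ [14]. Hence
$$G(x/k)=\sum_{j\ge0}\Big(\sum_i\alpha_i(1-z_i)z_i^j\Big)e^{-x/2}\mathcal L_j(x),\qquad z_i=\frac{2i-k}{2i+k}\le e^{-k/d}.$$
Let $G_r(x)$ be the sum over $j<r$. Its uniform error is at most $\alpha e^{-rk/d}$, so $r=\lceil C/k\rceil$ gives $G_r\ge1$ on $[0,\gamma k]$. Bessel's inequality gives $\int G_r^2\le(1+\gamma)k/2$.

Write $e^xG_r(x)^2=\sum_{j<2r}h_0(j)x^j/j!$. The formula for $\mathcal L_j$ gives $|h_0(j)|\le\alpha^216^r$. Put $\epsilon=(1-\gamma)k/(8r)$, and let $h(j)=h_0(j)+\epsilon$ for $j<2r$ and $h(j)=0$ otherwise. Then $|h|\le e^{C/k}$, and $H(x)=\mathbb E\,h(\mathrm{Poi}(x))$ satisfies
$$H(x)\ge\epsilon\Pr(\mathrm{Poi}(x)<2r),\qquad H\ge1\text{ on }[0,\gamma k],\qquad \int_0^\infty H\le\frac{3+\gamma}4k. \tag{4}$$

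### 3.2 Training Requirement for the Predictive Value

**Theorem 1.** *Let $A\le1/4$. There is a prior on perfect models with the following property. Fix an attribute and a condition containing $N$ of its training scores. Let $\hat p,\hat q$ be the densities of a new negative and a new positive score, given all the training data. Then*
$$e^{-4A(N+1)}\le\hat q/\hat p\le e^{4A(N+1)} .$$

Under this prior, no output of a single-score classifier changes the odds of the attribute by more than this factor. Multiplying the odds by 4 requires $N\ge c/A$. Since there are $2n$ training scores, it is possible in only $O(An)$ conditions. Doing so in half of the conditions requires $n\ge cB/A$.

*Proof.* Put $\kappa=1/(1-2A)\le e^{4A}$. Independently for each attribute and condition, draw independent $\theta,\theta'$ with density $\theta^{-2}$ on $[1,\infty)$. With $U$ denoting a uniform distribution, set
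$$P=\tfrac12U[-\kappa\theta',0]+\tfrac12U[0,\theta],\qquad Q=\tfrac12U[-\theta',0]+\tfrac12U[0,\kappa\theta].$$
This model is perfect. If $N'\le N$ training scores exceed zero, the posterior density of $\theta$ is proportional to $\theta^{-N'-2}$ on some interval $[\theta_0,\infty)$. For $s>0$, integration gives
$$\frac{\hat q(s)}{\hat p(s)}=\frac1\kappa\left(\frac{\max(\theta_0,s)}{\max(\theta_0,s/\kappa)}\right)^{N'+2}\in[\kappa^{-1},\kappa^{N'+1}].$$
The case $s<0$ is symmetric. ∎

### 3.3 Correctness of the Recognizer

**Theorem 2.** *There is $C_1=C_1(\gamma)$ such that, whenever $(n/C_1,K/C_1)\in\mathcal R$, a recognizer of the form in Section 3.1 has error at most $\delta$ for every database, admissible model and target.*

In particular, $n=O(L/A)$ training samples suffice for any $B$, given enough observations.

*Proof.* Say that a cell statistic $T$ has *quality* $I$ if there are known numbers $\tau$, $\eta>0$ and $V$, with $\eta^2/V\ge cI$, for which the following holds. In a specified one of the two cases (attribute present or absent),
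$$\mathbb ET\le\tau,\qquad \operatorname{Var}T\le V .$$
In the other case,
$$\mathbb ET\ge\tau+\eta,\qquad \operatorname{Var}T\le V(\mathbb ET-\tau)/\eta .$$
Put $a_0=(1-\gamma)/4$. We show below that, for $a,k\le a_0$ and in their respective ranges,
$$T_1,T_2\text{ have quality }a^2k(a+k+A)^3,\qquad T_3\text{ has quality }ae^{-C/k}. \tag{5}$$

By Chebyshev's inequality, comparing an average of at least $16V/\eta^2$ independent cells with $\tau+\eta/2$ errs with probability at most $1/4$. The cells need not be identically distributed. By Hoeffding's inequality, the majority vote then errs with probability at most $e^{-2L}$. The qualities in (5) are bounded, so it suffices that the number of cells times the quality exceed a large multiple of $L$.

Suppose first that $a,k\le a_0$. If $(n/C_1,K/C_1)$ satisfies (2), then
$$Ba^2k(a+k+A)^3\ge(C_1/2)^3L,$$
and we use $T_1$ or $T_2$. If it satisfies (3), put $u=An/(C_1L)\ge1$. For large $C_1$ we have $e^{C/k}\le(1+u)^{2C/C_1}\le2u$. Thus $Bae^{-C/k}\ge C_1L/4$, and we use $T_3$.

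Suppose next that $\max(a,k)>a_0$. Split each cell into $\lceil\min(a,k)/a_0\rceil$ cells, and discard scores if necessary so that the larger parameter lies in $[a_0/2,a_0]$. The number of cells times the smaller parameter is unchanged, and is at least $C_1L/2$ by (1). If $k\le a$, then $T_1$ has quality at least $ck$. Otherwise $T_3$ has quality at least $ca$. Either suffices.

A Poisson count exceeds its budget with probability at most $3e^{-\min(n,K)/6}\le\delta/(2M)$. Also $e^{-2L}\le\delta/(2M)$. A union bound over the attributes proves the theorem, given (5).

**Proof of (5) for $T_1$ and $T_2$.** Give each score level the time $t$ equal to the expected number of retained scores above it. The scores then form a unit-rate Poisson process on $[0,m]$, where $m\le3\max(\lambda,\mu)$. Their labels are independent given their times.

Let $\Phi(t)$ and $\Psi(t)$ be the expected sums of $\phi$ and $\psi$ up to time $t$. The first two times have joint density $e^{-t_2}$, or $e^{-t_2}-e^{-m}$ if a third point is required. Integrating over $t_1<t_2$, and then by parts, gives
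$$\mathbb E\,T[\phi,\psi]=\frac12\int_0^m(\Phi\Psi)'(t)\,(e^{-t}-e^{-m})\,dt=\frac12\int_0^m\Phi\Psi\,e^{-t}dt. \tag{6}$$

View $\Delta=\bar Q-\bar P$ as a function of $t$. The threshold $s^*$ has time at most 3, and there $\Delta\ge(1-\gamma)A$. Suppose a retained label has distribution $P$ and mean count $\nu\le1/A$. Then $\bar P$ has slope at most $1/\nu$, so $\Delta\ge(1-\gamma)A/2$ for a further time $\nu(1-\gamma)A/2$. This much time remains, because the $P$-mass below $s^*$ is at least $1-\gamma A$. Therefore
$$\int_0^m\Delta^2e^{-t}dt\ge c\nu A^3. \tag{7}$$
Also, with $z=\max(a,k)$,
$$\Pr(N\ge3)\le\omega:=\min(1,m^3)\le\big(4z/(z+A)\big)^3 .$$

For $T_1$ we have $\Phi=\lambda\Delta$ and $\Psi=\pm\mu\Delta/2$, with the plus sign when the attribute is present. By (6) and (7) with $\nu=\lambda$, the mean has that sign and magnitude at least $\eta=ca^2k$. At any time, the label is $Z$ with probability at most $\mu/\lambda$, because the test scores share their distribution with one training class. Hence $\mathbb ET_1^2\le V=2(k/a)\omega$. With $\tau=0$ we obtain
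$$\eta^2/V\ge ca^5k/\omega\ge ca^2k(a+A)^3 .$$

For $T_2$ we have $\Phi=0$ when the attribute is present and $\Phi=\lambda\Delta$ when it is absent. The mean is zero in the first case. In the second it is at least $\eta=ca^2k$, by (7) with $\nu=\mu$.

Let $T'$ be $T_2$ with $\rho$ replaced by $2\rho$. Checking the pairs of labels gives
$$T_2^2\le2T_2-T'+3\rho^2\mathbf 1\{N\ge3\}.$$
By (6), $\mathbb ET'\ge0$, so $\mathbb ET_2^2\le2\mathbb ET_2+3\rho^2\omega$. Since $a^2k=\rho^2k^3\le\rho^2\omega$, we may take $\tau=0$ and $V=C\rho^2\omega$. Then
$$\eta^2/V\ge ca^2k^4/\omega\ge ca^2k(k+A)^3 .$$

**Proof of (5) for $T_3$.** Given the highest $Y$ score, $R$ is Poisson. If the attribute is present, (4) gives
$$\mathbb ET_3=\int_0^1H(\mu q)\,\lambda e^{-\lambda q}dq\le\tau:=\frac{3+\gamma}4a .$$
If it is absent, the highest $Y$ score exceeds $s^*$ with probability $1-e^{-a}$. On that event, the conditional mean of $R$ is at most $\gamma k$. Since $H\ge0$ everywhere,
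$$\mathbb ET_3\ge1-e^{-a}\ge\tau+\eta,\qquad \eta=(1-\gamma)a/8 .$$
In both cases, (4) gives $\mathbb ET_3^2\le(\max h^2)\Pr(R<2r)\le e^{C/k}\mathbb ET_3$. We may thus take $V=e^{C/k}(\tau+\eta)$, which proves (5). ∎

### 3.4 Optimality of the Recognizer

**Theorem 3.** *There are absolute constants $c_2,C_2>0$ with the following property. Let $M\ge2$ and $A\le c_2$, and assume that $K\le n$ or $B\le Le^{c_2/\sqrt A}$. There is a database with $M$ attributes, in which no object's positive attributes contain those of another, such that any recognizer with error at most $\delta$ for all perfect models and targets has $(C_2n,C_2K)\in\mathcal R$.*

The recognizer may use the raw scores in any way. In this range, therefore, Theorem 2 can be improved only by constant factors, even if thresholds with $\mathrm{PPV}=\mathrm{NPV}=1$ are known to exist.

*Proof.* Put $M'=\lfloor M/2\rfloor$. Index the objects by $\sigma\in\{0,1\}^{M'}$, and give attributes $2i-1$ and $2i$ the values $\sigma_i$ and $1-\sigma_i$. A leftover attribute is always absent. Each object has exactly $M'$ positive attributes, as required.

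We draw $\sigma$ uniformly and may let the model depend on it. In all our constructions, the attribute pairs are independent given the test conditions, and the data of pair $i$ depend only on $\sigma_i$.

Suppose that, with probability at least $0.9$ over the test conditions, every bit has Bayes error at least $e_0=\frac14e^{-L/20}$. Since $M'e_0\ge\frac14(\delta/3)^{1/20}\ge2\delta$, the recognition error is then at least
$$0.9\big(1-(1-e_0)^{M'}\big)\ge0.9\,\frac{M'e_0}{1+M'e_0}\ge1.5\,\delta. \tag{8}$$

**Step 1: condition (1).** First take $P=U[0,1]$ and $Q=U[A,1+A]$ everywhere. Each bit has Bayes error at least $\frac12(1-A)^{2K}$.

Next, keep this pair for attributes absent from the target, and shift both distributions by $-A$ for attributes present in it. The test scores are now uninformative, and each bit has Bayes error at least $\frac12(1-A)^{4n}$.

All these models are perfect. Since $1-A\ge e^{-2A}$, (8) forces $A\min(n,K)\ge L/160$. Thus $(C_2n,C_2K)$ satisfies (1) if $C_2\ge160$.

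**Step 2: the hard models.** Suppose that $(C_2n,C_2K)$ violates both (2) and (3). In this proof, set
$$\Lambda=10^4,\quad \lambda=\frac{\Lambda n}{2B},\quad \mu=\frac{\Lambda K}{2B},\quad a=A\lambda,\quad k=A\mu,\quad \Gamma=\frac{2C_2}{\Lambda}.$$
We take $\Gamma$ large. Step 1 gives $B\min(a,k)\ge L$, and the two violations read
$$B\Gamma^3a^2k(\Gamma a+\Gamma k+A)^3<L,\qquad \Gamma k\ln(1+\Gamma Ba/L)<1. \tag{9}$$
It follows that $a\le1/\Gamma$ and $k\le2/\Gamma$.

Let $0<p\le1/2$, and let $r\ge2$ be an integer with $r^2A$ sufficiently small. We construct below a *profile* $g$ on $[0,1]$ such that $1+(1-p)g$ and $1-pg$ are probability densities, called class 1 and class 0. On an initial interval, a class of our choice has mass $4A$ and the other has mass zero. Moreover,
$$\int u^jg(u)\,du=0\ \ (0\le j<r),\quad \|g\|_1\le CA,\quad \|ug\|_1\le CA^2,\quad \operatorname{supp}g\subseteq[0,Cr^2A]. \tag{10}$$
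The constants do not depend on $p$ or $r$.

Give each attribute and condition its own interval of length 2 on the positive axis, disjoint from the others. Its two halves are cells, each with probability $1/2$ under both $P$ and $Q$. In each cell, let $u$ be the distance from the outer end and use the two densities of a profile. Choose the initial interval to belong to $Q$ in the upper cell and to $P$ in the lower cell. The model is then perfect, even with $2A$ in place of $A$. The remaining choices are as follows.

- If $K\le n$, put $m=2(\lambda+\mu)$, $p=1/2$ and $r=2$. Class 1 is $Q$.
- If $K>n$, put $m=2\lambda+\mu$, $p=\lambda/m$ and $r=\lfloor c_0\min(1/(Am),A^{-1/2})\rfloor$, with $c_0$ a small constant. Class 0 is the distribution followed by the target's scores.

We fix $c_0$ first, and then take $c_2$ small and $\Gamma$ large. This ensures $r\ge2$.

**Step 3: reduction to labels.** We follow the Ramsey argument of [8]. The recognizer receives $d=M(2n+K)$ scores. Consider inputs consisting of $d$ distinct positive integers plus independent $U[0,1]$ noise.

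Color each $d$-set of integers by the recognizer's output distributions, for all orderings and all condition vectors. Round these so that there are finitely many colors, and equal colors imply total variation distance at most $\delta/16$. Ramsey's theorem gives an infinite set $j_1<j_2<\cdots$ whose $d$-subsets all have one color. Define a rank recognizer by replacing the $l$-th smallest score by $j_l$ plus noise, and running the original recognizer.

Now transform a hard model by mapping each score $s$ to $j_{\lceil Js\rceil}$ plus noise. For large $J$, the resulting model is perfect with rate $A$. Also, two scores share an integer with probability at most $\delta/16$. If none do, the original recognizer on the transformed scores is within $\delta/16$ of the rank recognizer. Hence the rank recognizer has error at most $9\delta/8$ on each hard model.

Supply Poisson numbers of training scores and images, with means $\Lambda n$ and $\Lambda K$, and discard the excess. By Step 1, the probability of a shortage is at most $(2M+1)e^{-\Lambda\min(n,K)/8}\le\delta/8$. Each cell now has Poisson label counts with means $\lambda,\lambda,\mu$.

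Call the sequence of labels in a cell, ordered by $u$, its *word*. Given the words, the assignments of individual samples to positions are uniformly random. The rank recognizer can therefore be simulated from the words, with error at most $5\delta/4$.

**Step 4: the contradiction.** We show below that the Kullback–Leibler divergence between the laws of a word with the attribute present and absent is, in either direction, at most
$$C\Big[a^2k(a+k+A)^3+\mathbf 1\{K>n\}\,a\big(e^{-c/k}+e^{-c/\sqrt A}\big)\Big]. \tag{11}$$
By (9), $Ba^2k(a+k+A)^3\le L/\Gamma^3$ and
$$Bae^{-c/k}\le Ba(1+\Gamma Ba/L)^{-c\Gamma}\le L/\Gamma .$$
If $K>n$, the assumption on $B$ gives $Bae^{-c/\sqrt A}\le La\le L/\Gamma$.

An attribute pair has $4B$ cells, and its two attributes share the test conditions. Apply the chain rule to each attribute separately. The conditional divergence for the pair, averaged over the test conditions, is at most $CL/\Gamma\le L/200$. This conditional divergence is the same for all pairs, and by Markov's inequality it is at most $L/20$ with probability at least $0.9$.

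Two equally likely hypotheses at divergence $D$ have Bayes error at least $\frac14e^{-D}$ [15, Section 2.4]. Now (8) contradicts Step 3. It remains to construct the profiles and to prove (11).

**Construction of the profiles.** Start with
$$g_0=p^{-1}\mathbf 1_{[0,4Ap)}\qquad\text{or}\qquad g_0=-(1-p)^{-1}\mathbf 1_{[0,4A(1-p))}.$$
These give the required initial interval to class 1 and class 0, respectively. In both cases $\|g_0\|_1=4A$.

Take the nodes $\Xi=\{2,3\}\cup\{1,4,9,\dots,r^2\}$, with Lagrange basis polynomials $\pi_\xi$. We claim that
$$|\pi_\xi(t)|\le C/\xi^2\qquad(|t|\le1,\ \xi\in\Xi). \tag{12}$$
The ratio $\pi_\xi(t)/\pi_\xi(0)=\prod_{\zeta\ne\xi}(1-t/\zeta)$ is bounded, because $\sum_\zeta1/\zeta$ is bounded. It therefore suffices to take $t=0$. For $\xi=j^2$,
$$|\pi_\xi(0)|=\frac{6}{|(2-j^2)(3-j^2)|}\cdot\frac{2\,(r!)^2}{(r-j)!\,(r+j)!}\le\frac C{j^4}.$$
For $\xi=2,3$, the product $\prod_{j\ge1}|1-\xi/j^2|$ converges to a nonzero limit. This proves (12).

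Put $\ell=D_0A$, with $D_0\ge4$ a large constant. Let $g=g_0$ on $[0,\ell)$. For $\xi\in\Xi$ and $0\le t<1$, let
$$g\big((\xi+t)\ell\big)=-\frac1\ell\int g_0(u)\,\pi_\xi(u/\ell-t)\,du,$$
and let $g=0$ elsewhere. The support lies in $[0,(r^2+1)\ell]\subseteq[0,1]$.

For every polynomial $q$ of degree less than $r$, interpolation gives
$$\sum_\xi q\big((\xi+t)\ell\big)\,\pi_\xi(u/\ell-t)=q(u).$$
Integrating against $g_0(u)\,du\,dt$ shows that $\int gq=0$.

For large $D_0$, (12) gives $|g|\le\xi^{-2}\le1$ on the interval belonging to $\xi$. Both densities are therefore nonnegative. The norm bounds in (10) follow because $\sum_\xi(\xi+1)/\xi^2$ is bounded uniformly in $r$.

**Proof of (11).** Take $N\sim\mathrm{Poi}(m)$ points, each from class 1 with probability $p$ and otherwise from class 0. Their positions are uniform, with order statistics $U_1<\dots<U_N$. Given $N$, their class sequence $w\in\{0,1\}^N$ has the following density with respect to independent Bernoulli($p$) variables:
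$$f(w)=\mathbb E\prod_j\big(1+(w_j-p)g(U_j)\big)=\sum_Sc_S\prod_{j\in S}(w_j-p),\qquad c_S=\mathbb E\prod_{j\in S}g(U_j).$$
The products in the sum are orthogonal, with squared norms $(p(1-p))^{|S|}$. Each factor in the expectation is at least $(1-|g(U_j)|)_+$. Thus
$$f\ge(1-\|g\|_1)^N\ge\vartheta^{-N},\qquad \vartheta:=1+CA\le2. \tag{13}$$

Put $W_s=\sum_{|S|=s}c_S^2$. The joint density of $(U_j)_{j\in S}$ at $u_1<\dots<u_s$ is $(N)_s$ times a multinomial probability, describing how the other points fall in the $s+1$ gaps. As $S$ varies, these probabilities form a probability vector $\Pi_s(u)$. Therefore
$$(c_S)_{|S|=s}=(N)_s\int_{u_1<\dots<u_s}\Pi_s(u)\prod_ig(u_i)\,du .$$
We bound the Euclidean norm of this vector in three ways.

For any $s$, the triangle inequality gives $\sqrt{W_s}\le(N)_s(CA)^s/s!$.

For $s=2$, we may subtract $\Pi_2(0,0)$, because $\int_{u_1<u_2}g(u_1)g(u_2)=\frac12(\int g)^2=0$. The difference has $\ell_1$ norm at most $2(N-2)u_2$. Hence
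$$\sqrt{W_2}\le2(N)_3\|g\|_1\|ug\|_1\le C(N)_3A^3 .$$

For $s=1$, the vector $\Pi_1(u)$ is the Binomial$(N-1,u)$ distribution. Its $r$-th derivative has $\ell_1$ norm at most $2^r(N-1)_r$. By (10), we may subtract its Taylor polynomial of degree $r-1$ at zero. Hence
$$\sqrt{W_1}\le(N)_{r+1}\frac{2^r}{r!}\|u^rg\|_1\le(N)_{r+1}(CrA)^{r+1}.$$

Put $x=Am$ and $y=x(x+A)$, both of which are small. Write $\tilde{\mathbb E}F=\mathbb E[\vartheta^NF]$. For a Poisson variable of mean $m$,
$$\mathbb E\big[(N)_s^2\big]=m^s\,\mathbb E(N+s)_s\le m^s(m+s)^s .$$
The weight $\vartheta^N$ replaces $m$ by $\vartheta m$ and contributes the factor $e^{(\vartheta-1)m}\le C$. Using $s^s\le e^ss!$, we obtain
$$\tilde{\mathbb E}W_s\le(Cy)^s,\qquad \tilde{\mathbb E}W_2\le Cy^3,\qquad \tilde{\mathbb E}W_1\le\big(C\,rx\,(rx+r^2A)\big)^{r+1}. \tag{14}$$
The Kullback–Leibler divergence is at most the $\chi^2$ divergence. For two densities $f,f'$ satisfying (13), it is thus at most $\tilde{\mathbb E}\|f-f'\|_2^2$.

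*Case $K\le n$.* Reveal an additional Poisson batch $Z'$, with mean count $\mu$, from the class that the target does not follow. This can only increase the divergence. The class sequence now has density $f$ under both hypotheses.

Each position is independently marked, meaning that its label is $Z$ or $Z'$, with probability $\theta=k/(a+k)$. Record the marked set, and write 1 for $Y,Z$ and 0 for $X,Z'$. If the attribute is present, this gives the class sequence. If it is absent, it gives the class sequence with the marked entries flipped.

Since $p=1/2$, flipping changes the sign of $c_S$ exactly when $S$ contains an odd number of marks. This has probability at most $\theta|S|$. By (14) with $r=2$, the divergence is at most
$$4\theta\sum_{s\ge1}s\,\tilde{\mathbb E}W_s\le C\theta y^3\le Ca^2k(a+k+A)^3 .$$

*Case $K>n$.* As reference, use independent labels $X,Y,Z$ with probabilities $p,p,1-2p$. Under either hypothesis, the word has density $f(w)$ for the relevant profile. Here $w_j$ indicates the one training label that belongs to class 1.

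Each of the two densities satisfies $\|f-1\|_2^2\le\sum_{s\ge1}p^sW_s$. By the triangle inequality and (14), the divergence is at most
$$Cp\big(C\,rx\,(rx+r^2A)\big)^{r+1}+Cp^2y^3 .$$
Here $p=a/x$ and $k\le x\le3k$, so the second term is at most $Ca^2k(a+k+A)^3$. For small $c_0$, we have $rx\le1$ and $C(rx+r^2A)\le e^{-2}$. The first term is then at most
$$Car\,e^{-2(r+1)}\le Ca\,e^{-(r+1)}\le Ca\big(e^{-c/k}+e^{-c/\sqrt A}\big).$$
This proves (11) and the theorem. ∎

## 4 Examples

We evaluate the theorems to find 1) the smallest total budget, 2) the observations needed for a given training set, and 3) the gain over earlier methods. Throughout, $M\ge2$, $\gamma$ is fixed, and $A$ is below a small absolute constant. Costs are worst-case over databases, admissible models and targets, and $\asymp$ means equality up to constant factors.

**EXAMPLE ONE:** Extra samples can be ignored, so the least $n+K$ is attained at $n=K$ up to a factor of 2. There Theorem 3 applies for every $B$, and (1) and (3) together imply (2) up to constants. Hence
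$$\min(n+K)\asymp\frac LA+\min\left\{\frac{B^{5/6}L^{1/6}}{A},\ \frac{B^{2/3}L^{1/3}}{A^2}\right\}. \tag{15}$$
For $L\le B\le L/A^6$, this is $B^{5/6}L^{1/6}/A$.

**EXAMPLE TWO:** Put $\beta=B/L$, and assume that $\beta$ is large and at most $A^{-6}$. Measure both budgets in units of $L/A$, writing $u=An/L$ and $v=AK/L$. The term $B$ inside the parentheses in (2) now affects only constants. Recognition is impossible when $u$ is below a small constant. Once $u$ exceeds a large constant, the least sufficient $v$ has the following order.

| Training budget $u$ | Least observation budget $v$ |
|---|---|
| up to $\beta^{1/2}\ln^2\beta$ | $\beta/\ln(1+u)$ |
| from $\beta^{1/2}\ln^2\beta$ to $\beta^{5/6}$ | $\beta^{5/4}/u^{1/2}$ |
| from $\beta^{5/6}$ to $\beta$ | $(\beta/u)^5$ |
| above $\beta$ | $1$ |

Enlarging a minimal training set by a factor of $\sqrt\beta$ saves only a logarithmic factor in observations. In the third range, the number of observations falls as the fifth power of the training size.

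**EXAMPLE THREE:** Fix $M$ and $\delta$. The term $B^{4/5}A^{-6/5}$ obtained from [8] is a weighted geometric mean of the two terms inside the minimum in (15). Our bound is therefore never larger in order. For $B=A^{-2}$, the test of [8] uses order $A^{-3}$ samples. By Theorem 1, high predictive values in half of the conditions can also require order $A^{-3}$. The optimal cost of recognition is $A^{-8/3}$.

## 5 Conclusions

Observations can replace training samples, as Luan et al. suggested, and recognition remains possible well below the training size needed for high predictive values. Under the assumptions of Theorem 3, conditions (1)–(3) describe the whole trade-off up to constant factors.

We have not optimized the constants, and the gains concern large numbers of conditions. The boundary remains open when $K>n$ and $B>Le^{c_2/\sqrt A}$, and for large detection rates. Our model also assumes that the conditions are equally likely and that each admits a good threshold. Unknown unreliable conditions, and agents that choose their viewpoints, need a separate analysis.
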